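# Solving Finite-Horizon MDPs via the Time Mode of the Value Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of finite-horizon Markov decision processes (MDPs) whose optimal value functions form a low-rank PARAFAC tensor over state, action and time. We show that it is governed by the rank $k$ of the time mode. With a known model, the exact optimal values of a state, for every horizon up to $H$, can be computed from its $4k$-step neighborhood. The cost is linear in $H$ and does not depend on the number of states. With sampled trajectories, a near-optimal policy can be learned from a number of episodes that is linear in the sum of the mode sizes and, for fixed $k$, grows with the horizon as $\exp(\tilde O(H^{1-1/(k+1)}))$. We prove a lower bound of $\exp(\Omega(H^{1-1/(k-2)}))$, so this stretched-exponential behavior is intrinsic. When the time factor is well conditioned, the dependence on $H$ becomes polynomial. None of the guarantees requires incoherence, Bellman completeness, coverage or low-rank dynamics.

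## I. Introduction

The optimal value functions (VFs) of a finite-horizon MDP have one entry per state, action and time step, so their size is exponential in the number of state variables. Rozada, Orejuela and Marques [1] proposed modeling all these entries as a single low-rank PARAFAC tensor in which time is one of the modes. They reported large empirical savings and analyzed the convergence of block-coordinate methods to stationary points of a Bellman residual.

The question behind that proposal remains unanswered: does a low-rank optimal value tensor make the MDP easier to solve? A stationary point need not give a good policy, the model-based sweeps of [1] visit every state, and its stochastic methods have no sample bound. Counting parameters does not settle the matter, because Bellman backups do not preserve low rank and rewards can be hard to find.

**Contribution.** We answer this question both for known dynamics and for sampled trajectories. The decisive feature of the model in [1] turns out to be that all time steps share the same factors. The $H$ optimal VFs then span a space of small dimension $k$, and short sequences of backups can stand in for long ones.

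1. With known dynamics, a lookahead of $4k$ steps gives the exact optimal values for any horizon (Theorem 1).
2. With trajectories and no assumption besides low rank, the horizon dependence of the sample complexity is $\exp(H^{1-\Theta(1/k)})$ (Theorems 2 and 4).
3. A condition on the time factor alone makes the sample complexity polynomial for each fixed $k$ (Theorem 3). Exponential dependence on $k$ is unavoidable (Proposition 2).

**Prior work I: planning and learning in large MDPs.** Sparse sampling [2] and trajectory reuse [3] avoid dependence on the number of states at a cost exponential in $H$. Exponential lower bounds persist when the optimal VFs are linear in known features [4]. The closest result in spirit is [5], which extrapolates returns from $O(d)$ steps when the transition matrices have rank $d$. It relies on a linear recurrence that holds for each fixed policy. Transitions of rank $d$ imply $k\le d+1$, but our assumption places no rank constraint on the transitions and supplies no such recurrence. Shallow backups also suffice under the different assumption of a small effective horizon [6].

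**Prior work II: low-rank VFs.** Tensor models of VFs are developed in [1], [7]. For matrices, [8] and [9] use a generative model and regularity of the factors to obtain bounds linear in the number of states plus actions. If only the optimal VFs have low rank, those bounds are exponential in $H$. The polynomial bounds of [9] additionally require an action gap, low rank for all near-optimal policies, or low-rank dynamics. These works impose the rank constraint separately at each time step. For high-order tensors, Proposition 2 shows that such a constraint alone still requires exponentially many episodes.

**Outline.** Section II fixes notation. Sections III and IV treat known and unknown dynamics, Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the supremum norm and $(y)_+=\max(y,0)$. In all formal statements, constants in $O(\cdot)$ are absolute.

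**Finite-horizon MDPs.** As in [1], the transition kernel $P$ and the deterministic reward $R\in[0,1]$ are stationary. The horizon is $H\ge2$, and there are $A\ge 2$ actions. The state-action space is a product of $D-1$ finite sets whose sizes sum to $N$.

We index the optimal VFs by the number of remaining steps. The *slice* $q_t=Q^\star_{H+1-t}$ satisfies
$$q_0=0,\qquad q_t=Tq_{t-1},\qquad (Tf)(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)\max_{a'}f(s',a').$$
Thus $0\le q_t\le t$. Put $v_t=\max_a q_t(\cdot,a)$. Let $J(\pi)$ be the expected return of a policy from the initial distribution, and let $J^\star$ be its maximum. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^\star-\varepsilon$.

**Assumption 1 (Low rank).** For $x=(s,a)=(x_1,\dots,x_{D-1})$,
$$q_t(x)=\sum_{i=1}^K \mathbf W(t,i)\prod_{d=1}^{D-1}\mathbf Q_d(x_d,i),\qquad 1\le t\le H,$$
with unknown factors. The space $\mathcal V=\operatorname{span}(q_1,\dots,q_H)$ has dimension at most $k$, where $1\le k\le H$.

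We call $k$ the *temporal rank*. One may always take $k=\min(K,H)$, so the only real assumption is the PARAFAC rank. The algorithms are given $K$ and $k$.

## III. Exact planning via the time mode

### A. Problem formulation

Suppose that $P$ and $R$ are known, and that we want $q_t(s_0,\cdot)$ for one state $s_0$ and all $t\le H$. Solving this problem at each visited state implements an optimal policy.

Let $B_\rho$ contain the pairs $(s,a)$ whose state is reachable from $s_0$ in at most $\rho$ transitions, and set $B_\rho=\emptyset$ for $\rho<0$. The values of $f$ on $B_\rho$ determine $Tf$ on $B_{\rho-1}$. Backward induction therefore loses one layer per step and must start from a ball of radius about $H$.

### B. Backups with extrapolation

Algorithm 1 tries to recover the lost layer. If the new slice is a combination of earlier slices on the interior of the ball, it guesses that the same relation holds on the boundary. The idea is related to the Berlekamp–Massey algorithm [10] and to Krylov methods for policy evaluation [11], both of which concern linear recursions.

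> **Algorithm 1: Extrapolated backward induction**
>
> Set $\rho=4k$ and $\hat q_0=0$. For $t=1,\dots,H$:
>
> 1. Compute $g=T\hat q_{t-1}$ on $B_{\rho-1}$.
> 2. If $g=\sum_{u<t}c_u\hat q_u$ on $B_{\rho-1}$ for some coefficients $c_u$, set $\hat q_t=\sum_{u<t}c_u\hat q_u$ on $B_\rho$.
> 3. Otherwise, set $\hat q_t=g$, decrease $\rho$ by $2$, and restrict all stored slices to $B_\rho$.

The guesses can be wrong, and their errors can move inward. However, they never reach the center.

**Theorem 1.** *If $\dim\mathcal V\le k$, Algorithm 1 gives $\hat q_t(s_0,a)=q_t(s_0,a)$ for all $t\le H$ and all $a$. If every state-action pair has at most $b$ successors, it uses $H(bA)^{O(k)}$ exact arithmetic operations.*

The proof is in Appendix A.

## IV. Learning from trajectories

### A. Stochastic problem formulation

Now $P$, $R$ and the initial distribution are unknown. The learner plays episodes of length $H$ and cannot reset to a chosen state. Let $\varepsilon,\delta\in(0,1)$. From here on, $\tilde O$ hides only factors polylogarithmic in $D$, $K$ and $1/\delta$.

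**Theorem 2.** *Under Assumption 1, an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from*
$$\tilde O(NK^2)\cdot (AH/\varepsilon)^{O\left(k^2H^{1-1/(k+1)}\right)}$$
*episodes.*

The bound becomes polynomial when later slices can be written in terms of earlier ones without large coefficients.

**Definition 1.** For $\kappa\ge1$, the tensor is *$\kappa$-regular* if there are times $1\le t_1<\dots<t_k\le H$ such that every slice can be written as
$$q_t=\sum_{j:\,t_j\le t}c_{tj}q_{t_j},\qquad \sum_j|c_{tj}|\le\kappa .$$

Every tensor of temporal rank at most $k$ is $\kappa$-regular for some finite $\kappa$: include the times at which the span grows. It suffices that the rows of $\mathbf W$ satisfy these relations. For example, if the first $K$ rows form an invertible matrix $\mathbf W_0$, one can take $k=K$, $t_j=j$, and $\kappa$ equal to the largest absolute row sum of $\mathbf W\mathbf W_0^{-1}$.

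**Theorem 3.** *Suppose that Assumption 1 holds and the tensor is $\kappa$-regular, with $\kappa$ known. Then an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from*
$$\tilde O(NK^2)\cdot(\kappa AH/\varepsilon)^{O(k^3)}$$
*episodes. If it is known that $t_j=j$, the exponent improves to $O(k)$.*

Both theorems use one algorithm. It learns a few slices by regression and uses their values to aggregate the state-action pairs.

### B. Backup schemes

Fix $\xi=\varepsilon/(32H)$. A *scheme* of resolution $\omega\in(0,\xi]$ has $L\le2H$ features and consists of:

- a strictly lower-triangular matrix $C\in\mathbb R^{L\times L}$ with rows $C_j$;
- tolerances $\zeta_1,\dots,\zeta_L\ge\omega$;
- sets $I_1,\dots,I_H\subseteq\{1,\dots,L\}$, each of size at most $k$.

Feature $j$ is meant to be the backup of the combination $C_j$ of earlier features. Its *depth* is $d_j=1+\max\{d_i:C_{ji}\ne0\}$, where $\max\emptyset=0$. We require $d_j\le t$ for $j\in I_t$. The *gain* of the scheme is $\prod_j(1+2A\|C_j\|_1^2)$.

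A scheme is *valid* if there are times $t_1,\dots,t_L\in\{1,\dots,H\}$ and coefficients $c_{tj}$ such that, for all $j$ and $t$,
$$\Big\|q_{t_j-1}-\sum_iC_{ji}q_{t_i}\Big\|+\sum_i|C_{ji}|\zeta_i+2\omega\le\zeta_j,\tag{1}$$
$$\Big\|q_t-\sum_{j\in I_t}c_{tj}q_{t_j}\Big\|+\sum_{j\in I_t}|c_{tj}|(\zeta_j+2\omega)\le\xi.\tag{2}$$
The learner does not need to know these times or coefficients.

The state and action factors enter only through the following lemma. Its proof, in Appendix B, uses maximal-volume interpolation as in [12] and needs no bound on the factors.

**Lemma 1.** *There is a finite class $\mathcal F$ of $[0,H]$-valued functions, with $\log|\mathcal F|\le NK^2\log(6HK^3D/\omega)$, that approximates within $\omega$ every $[0,H]$-valued state-action tensor of PARAFAC rank at most $K$.*

### C. Regression and aggregation

Feature $j$ maintains a probability vector $w_j$ on $\mathcal F$. Define
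$$\sigma_j(y)=\operatorname{sign}(y)\,(|y|-\zeta_j+\omega)_+ .$$
The prediction $\hat f_j(x)$ is the smallest solution in $[0,H]$ of
$$\sum_{f\in\mathcal F}w_j(f)\,\sigma_j\big(f(x)-\hat f_j(x)\big)=0.\tag{3}$$
A solution exists by the intermediate value theorem. Given an example $(x,y)$ with $y\in[0,H]$, the update is
$$w_j(f)\leftarrow w_j(f)\Big(1+\frac{\sigma_j(f(x)-\hat f_j(x))\,(y-\hat f_j(x))}{4H^2}\Big).\tag{4}$$

Choosing the prediction so that total weight is conserved follows defensive forecasting [13]. Ignoring small disagreements follows [14]. The property needed here is that a bias within the tolerance passes through a backup without being multiplied by a constant.

With $t$ steps remaining, the pair $x$ is assigned to the *cell*
$$z_t(x)=\big(\omega\lfloor\hat f_j(x)/\omega\rfloor\big)_{j\in I_t}.$$
On these cells we run a variant of delayed Q-learning [15]. That optimistic Q-learning tolerates a fixed approximate aggregation was shown in [16]. Our aggregation is learned, changes over time, and is sometimes wrong.

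> **Algorithm 2: Learning with a backup scheme**
>
> The inputs are a scheme, a batch size $m$ and a number of rounds $M$. Start with uniform weights, tables $U_t(z)=t$, and an empty buffer for each $(t,z)$. For $n=1,\dots,M$:
>
> 1. Freeze the predictions and tables. With $t$ steps remaining, let $\pi_n$ maximize $U_t(z_t(s,a))$ over $a$.
> 2. *Probe episode.* Draw $(j,h,h')$ uniformly from $\Theta=\{(j,h,h'):1\le h\le h'\le H+1-d_j\}$. Follow $\pi_n$ before step $h$, and play uniformly from step $h$ on. From the transition $(s,a,r,s')$ at step $h'$, form
> $$y=r+\max_{a'}\operatorname{clip}_{[0,H-1]}\Big(\sum_iC_{ji}\hat f_i(s',a')\Big).$$
> 3. *Control episode.* Follow $\pi_n$. For each transition $(s,a,r,s')$ made with $t$ steps remaining, add $r+\max_{a'}U_{t-1}(z_{t-1}(s',a'))$ to buffer $(t,z_t(s,a))$. Here $U_0\equiv0$.
> 4. Apply (4) to feature $j$ with the probe example. For each buffer holding $m$ labels, replace its table entry by their mean and empty it.
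>
> Return $\pi_n$ for a uniformly random $n$.

**Proposition 1.** *Let Assumption 1 hold. Suppose we are given $n_0$ schemes of resolution $\omega$ and gain at most $\Gamma$, at least one of which is valid. Then repeated runs of Algorithm 2, followed by validation, give an $\varepsilon$-optimal policy with probability at least $1-\delta$ from $\tilde O(NK^2)\,n_0^2A\Gamma\,\omega^{-O(k)}$ episodes.*

The proof is in Appendix C. Appendix D constructs the lists of schemes that give Theorems 2 and 3.

The obstacle in Theorem 2 is that a new direction of $\mathcal V$ may emerge so slowly that inherited errors hide it. We therefore extract each direction with a block of $\ell$ consecutive backups. This costs depth $k\ell$ and about $(H/\ell)^k$ digits of precision, and the two costs balance at $\ell\approx H^{k/(k+1)}$.

## V. Lower bounds

The trade-off between depth and precision applies to every learner.

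**Theorem 4.** *Fix $k\ge4$. For all sufficiently large $H$, there is a family of stationary MDPs with three actions and $N\le2H$ that satisfies Assumption 1 with temporal rank $k$ and $K=2k$, and has the following property. Any learner that returns an $H^{-5}$-optimal policy with probability at least $1/2$ on every member needs at least*
$$2^{H^{1-1/(k-2)}/(20k)}$$
*episodes.*

The proof is in Appendix E. Hiding a signal through geometric growth of values also appears in [4], [9]. Our construction cascades $k-3$ growth rates, each seeding the next, while keeping the rank constant and the MDP stationary.

For these parameters and fixed $k$, Theorems 2 and 4 place the logarithm of the minimax sample complexity between
$$\Omega\big(H^{1-1/(k-2)}\big)\qquad\text{and}\qquad O\big(H^{1-1/(k+1)}\log H\big).$$
In particular, $\kappa$ cannot be removed from Theorem 3. Algorithm 1 solves the same instances in $H^{O(k)}$ arithmetic operations, so their difficulty comes from sampling.

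The standard combination lock accounts for the remaining features of the upper bounds (Appendix F).

**Proposition 2.** *For $H\ge k$, there are deterministic MDPs whose value tensors have PARAFAC rank at most $k$ and are $1$-regular with $t_j=j$, on which finding a $1/2$-optimal policy with probability $1/2$ requires $A^k/2-2$ episodes. Each of their slices has rank at most $A$.*

Thus the exponent $O(k)$ in the second part of Theorem 3 has the right order. Taking $A=2$ and $k=H$ shows that rank-two slices without shared factors can require $\Omega(2^H)$ episodes.

## VI. Conclusion

Treating time as a tensor mode changes the complexity of finite-horizon control. With a known model, the temporal rank replaces the horizon as the required lookahead. With samples, it gives a stretched-exponential dependence on the horizon, which becomes polynomial for a well-conditioned time factor.

Three limitations remain. Algorithm 1 uses exact rank and exact arithmetic. Algorithm 2 maintains exponentially many weights, so its guarantee concerns samples and not running time. Finally, the exponents in Theorems 2 and 4 differ by a shift of three in $k$.

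## Appendix A: Proof of Theorem 1

After each iteration, let $e$ be the largest integer at most $\rho$ such that all stored slices are correct on $B_e$. Initially $e=\rho=4k$, and $e$ never increases. The next backup $g$ equals $q_t$ on $B_{e-1}$. There are three cases.

**Case 1: the test in step 2 succeeds.** Then $\hat q_t=g=q_t$ on $B_{e-1}$, so $e$ decreases by at most one. Suppose it does decrease. The vector $q_t-\sum_uc_uq_u\in\mathcal V$ equals $q_t-\hat q_t$ on $B_e$, so it vanishes on $B_{e-1}$ but not on $B_e$. Hence
$$\dim\mathcal V|_{B_e}>\dim\mathcal V|_{B_{e-1}}.$$
At most $k$ values of $e$ have this property, and each is left only once. Such decreases therefore occur at most $k$ times. Each raises the gap $\rho-e$ by one.

**Case 2: the test fails and $e=\rho$.** All functions in the test are correct, so $q_t\notin\operatorname{span}(q_u:u<t)$. This occurs at most $k$ times. Both $e$ and $\rho$ decrease by two, and the gap stays zero.

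**Case 3: the test fails and $e<\rho$.** Since $e-1\le\rho-2$, the value of $e$ decreases by at most one, and the gap decreases by at least one. The gap is nonnegative and grows only in Case 1, so this occurs at most $k$ times.

In total, $e$ decreases by at most $k+2k+k=4k$. All slices are therefore correct on $B_0$.

The stored slices are spanned by the at most $2k$ slices created at failed tests. Each iteration thus needs one backup and one linear system with at most $2k$ unknowns, on at most $|B_{4k}|\le2A(bA)^{4k}$ pairs. ∎

## Appendix B: Proof of Lemma 1

Let $f\ne0$ be such a tensor. For $1\le d<D-1$, the functions $f(x_1,\dots,x_d,\cdot)$ span a space of dimension at most $K$. Among them choose a basis of maximal volume, indexed by a set $X_d$ of prefixes. By Cramer's rule, each of these functions has coordinates in $[-1,1]$ in that basis. Let $X_0$ contain only the empty prefix.

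For $u\in X_{d-1}$, define matrices $G_d(x_d)$ by
$$f(u,x_d,\cdot)=\sum_{u'\in X_d}G_d(x_d)_{uu'}\,f(u',\cdot).$$
For the last mode, put $G_{D-1}(x_{D-1})_u=f(u,x_{D-1})/H$. Then $f(x)=H\,G_1(x_1)\cdots G_{D-1}(x_{D-1})$.

Every consecutive partial product has entries in $[-1,1]$, because they are either coordinates in one of the chosen bases or values of $f/H$. Its $\ell_\infty$ operator norm is therefore at most $K$.

Pad the matrices with zeros to size $K\times K$, and round their entries toward zero to multiples of $\eta=\omega/(2HK^3D)$. In the expansion of the rounded product, a term with $p$ error matrices has norm at most $K^{p+1}(K\eta)^p$. The total error is at most
$$HK\big((1+K^2\eta)^D-1\big)\le2HK^3D\eta=\omega.$$
There are $NK^2$ entries, each with at most $3/\eta$ possible values. Take for $\mathcal F$ all functions obtained from such grid matrices, clipped to $[0,H]$. This class includes zero. ∎

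## Appendix C: Proof of Proposition 1

Fix a valid scheme, and choose $f_j\in\mathcal F$ with $\|f_j-q_{t_j}\|\le\omega$. In each round, define the *excess error* $e_j=|\sigma_j(f_j-\hat f_j)|$. Then
$$|\hat f_j-q_{t_j}|\le\zeta_j+e_j.\tag{5}$$

**Step 1: one regression update.** Consider a probe example $(x,y)$ for feature $j$, and condition on $x$ and the past. Clipping and maximization are nonexpansive, and $q_{t_j-1}$ takes values in $[0,H-1]$. So (1) and (5) give
$$|\mathbb Ey-f_j(x)|\le\zeta_j-\omega+\beta_j(x),\qquad \beta_j(x):=\mathbb E_{s'\sim P(\cdot|x)}\max_{a'}\sum_i|C_{ji}|\,e_i(s',a').$$
Write $\sigma=\sigma_j(f_j(x)-\hat f_j(x))$. Since $\sigma\cdot(f_j-\hat f_j)=e_j^2+(\zeta_j-\omega)e_j$ at $x$,
$$\mathbb E\big[\sigma\cdot(y-\hat f_j)\big]\ge e_j^2-e_j\beta_j\ge\tfrac12(e_j^2-\beta_j^2).$$
The multiplier in (4) is $1+u$ with $|u|\le1/4$, and $\log(1+u)\ge u-u^2$. For $f_j$ we have $u^2\le e_j^2/(16H^2)$. Thus $\log w_j(f_j)$ increases in expectation by at least
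$$\frac{e_j(x)^2-2\beta_j(x)^2}{16H^2}.\tag{6}$$
By (3), the weights always sum to one. The total increase over the run is therefore at most $\log|\mathcal F|$.

**Step 2: propagation between features.** Let $\mu^n_{h,h'}$ be the law of the pair at step $h'$ when $\pi_n$ is followed before step $h$ and uniform actions are played from then on. Define
$$E_j=\mathbb E\sum_{n=1}^M\ \sum_{h,h':\,(j,h,h')\in\Theta}\mathbb E_{\mu^n_{h,h'}}[e_j^2].$$
By the Jensen and Cauchy–Schwarz inequalities, and bounding the maximum over $a'$ by a sum,
$$\mathbb E_{\mu^n_{h,h'}}[\beta_j^2]\le A\|C_j\|_1\sum_i|C_{ji}|\,\mathbb E_{\mu^n_{h,h'+1}}[e_i^2].$$
If $C_{ji}\neq0$, then $d_i<d_j$, so $(i,h,h'+1)\in\Theta$. Each triple is drawn with probability $1/|\Theta|$, and $|\Theta|\le LH^2$. Summing (6) gives
$$E_j\le16LH^4\log|\mathcal F|+2A\|C_j\|_1^2\max_{i<j}E_i.$$
By induction, $E_j\le16LH^4\Gamma\log|\mathcal F|$ for all $j$.

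Call a control episode *bad* if it visits a state $s$, with $t$ steps remaining, such that $e_j(s,a)>\omega$ for some action $a$ and some $j\in I_t$. For $h=H+1-t$ we have $(j,h,h)\in\Theta$. Moreover, the state at step $h$ has the same law as under $\mu^n_{h,h}$. The expected number of bad episodes is therefore at most
$$A\omega^{-2}\sum_jE_j\le\bar n:=16AL^2H^4\Gamma\omega^{-2}\log|\mathcal F|.$$
This bound does not depend on $m$ or $M$.

**Step 3: choice of parameters.** There are at most $Z=(H/\omega+1)^k$ cells for each $t$. Set
$$M'=\lceil H^2Z/\xi\rceil,\qquad m=\lceil2H^2\xi^{-2}(\bar n+2\log M')\rceil,\qquad M=mM'.$$
By Markov's inequality, there are at most $m\xi/(2H)$ bad episodes, except with probability $\xi/H$.

Attach to each control label the noise $r+v_{t-1}(s')-q_t(s,a)$. The buffer receiving a label is determined before $s'$ is drawn. The successive noises of one buffer, padded with zeros after the run ends, therefore form a martingale difference sequence bounded by $H$.

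By Azuma's inequality, a given batch has mean noise below $-\xi$ with probability at most $(M')^{-2}$. There are at most $HZM'$ batches, so none does, except with probability $\xi/H$. Let $\mathcal E$ be the event that both conclusions of this step hold.

**Step 4: approximate optimism.** Let $g_t(z)=\operatorname{clip}_{[0,t]}\big(\sum_{j\in I_t}c_{tj}z_j\big)$. In an episode that is not bad, (2) and (5) give
$$|g_t(z_t(s,a))-q_t(s,a)|\le\xi\tag{7}$$
at each visited state and for every action. We claim that on $\mathcal E$, throughout the run,
$$U_t(z)\ge g_t(z)-(4t-1)\xi.\tag{8}$$

We use induction on $t$. The initial entries satisfy (8). Consider a label from an episode that is not bad. By (7) and (8) at level $t-1$, or by $U_0=0$ when $t=1$, it is at least $r+v_{t-1}(s')-4(t-1)\xi$. By (7) at level $t$, this is at least $g_t(z)-(4t-3)\xi$ plus its noise.

A label from a bad episode is nonnegative, so it satisfies the same bound after subtracting $2H$. In a batch mean, the noise costs at most $\xi$ and the bad labels cost at most $\xi$. This proves (8).

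**Step 5: regret.** Actions are greedy and the tables are frozen during each episode. Hence, in a control episode,
$$\max_aU_H(z_H(s_1,a))-\text{return}=\sum_{t=1}^H(\text{table entry used at level }t-\text{label at level }t).$$
Sum the right-hand side over the run, one buffer at a time. If the final table entry of a buffer at level $t$ is $\bar y$, its completed batches telescope to $m(t-\bar y)$. Its incomplete batch contributes at most $m\bar y$. The total over all buffers is thus at most $mH^2Z\le M\xi$.

On $\mathcal E$, (7) and (8) show that $v_H(s_1)$ exceeds the first table entry used by at most $4H\xi$ in episodes that are not bad. In bad episodes it does so by at most $H$. Consequently,
$$\sum_{n=1}^M\big(v_H(s_1)-\text{return}\big)\le(4H+2)M\xi\quad\text{on }\mathcal E.$$
Outside $\mathcal E$, which has probability at most $2\xi/H$, the sum is at most $MH$. The returned policy therefore has expected suboptimality at most $(4H+4)\xi\le\varepsilon/4$. It is $\varepsilon/2$-optimal with probability at least $1/2$.

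**Step 6: validation.** Run each scheme $\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some returned policy is $\varepsilon/2$-optimal. Evaluate each returned policy with $O(H^2\varepsilon^{-2}\log(2n_0/\delta))$ fresh episodes. By Hoeffding's inequality, all estimates are within $\varepsilon/4$ with probability at least $1-\delta/2$. The empirically best policy is then $\varepsilon$-optimal.

Finally, $L\le2H$ and $H\le1/\xi\le1/\omega$. Together with Lemma 1, these give $M\le\tilde O(NK^2)A\Gamma\omega^{-O(k)}$. ∎

## Appendix D: Proofs of Theorems 2 and 3

A *chain* has $t_j=j$, $C_{j,j-1}=1$, no other nonzero coefficients, and $\zeta_j=2j\omega$. It satisfies (1), and each of its features contributes a factor of at most $3A$ to the gain.

Below, *rounding* means rounding toward zero to a multiple of $\omega/(kH)$. Rounding the coefficients changes a combination of at most $k$ slices by at most $\omega$.

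### Proof of Theorem 3

Take $L=k$, the times of Definition 1, and $I_t=\{1,\dots,\min(t,k)\}$. Let $C_j$ contain the rounded coefficients of $q_{t_j-1}$. Set
$$\omega=\frac{\xi}{3(2\kappa)^k},\qquad \zeta_j=3\omega(2\kappa)^{j-1}.$$
Then (1) holds because $\zeta_1=3\omega$ and $3\omega+\kappa\zeta_{j-1}\le\zeta_j$ for $j\ge2$. Condition (2) holds because $\kappa(\zeta_k+2\omega)\le\xi$.

List all strictly lower-triangular grid matrices whose rows have $\ell_1$ norm at most $\kappa$. There are at most $(3\kappa kH/\omega)^{k^2}$ of them, each with gain at most $(3A\kappa^2)^k$. Proposition 1 gives the first bound.

If $t_j=j$, use a single chain of length $k$, the same sets $I_t$, and $\omega=\xi/(4k\kappa)$. This gives the second bound. ∎

### Proof of Theorem 2

**Step 1: parameters.** Let $\ell=\lceil11H^{k/(k+1)}\rceil$ and $\theta=\xi/(12kH)$. Start with a chain of length $\min(k\ell,H)$, and put $I_t=\{t\}$ for the times it covers. For these times, (2) holds whenever $\omega\le\theta$. If $k\ell\ge H$, take $\omega=\theta$ and apply Proposition 1 to finish.

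Otherwise $H^{1/(k+1)}>11$. Set
$$G=\lceil H/\ell\rceil,\qquad Y=3G+5\le H^{1/(k+1)},\qquad \eta_b=\theta^{Y^{k-b}}\quad(1\le b\le k),\qquad \omega=\theta^{Y^k}.$$

**Step 2: selection of slices.** Suppose $\tau_1,\dots,\tau_{b-1}$ have been chosen. Let $\Delta(t)$ be the distance from $q_t$ to $\operatorname{span}(q_{\tau_i}:i<b)$. If $\Delta(t)\le\xi/2$ for all $t$, stop.

Otherwise, start from a time $t$ with $\Delta(t)>\xi/2$. While $\Delta((t-\ell)_+)>\eta_b\Delta(t)$, replace $t$ by $t-\ell$. Since $\Delta(0)=0$, this ends after at most $G$ moves, at a time $\tau_b\ge1$. With $\delta_b=\Delta(\tau_b)\le H$, we obtain
$$\Delta((\tau_b-\ell)_+)\le\eta_b\delta_b,\qquad \delta_b\ge\tfrac{\xi}{2}\eta_b^G\ge2H\eta_b^{G+1}.\tag{9}$$
The selected slices are linearly independent, so the process stops after $k'\le k$ selections.

**Step 3: coefficient bounds.** Put $\Lambda_i=\prod_{i<b\le k'}(2H/\delta_b)$. Consider $w=\sum_ic_iq_{\tau_i}$ and its partial sums $w_b=\sum_{i\le b}c_iq_{\tau_i}$. The definition of $\delta_b$ gives $|c_b|\delta_b\le\|w_b\|$, and hence $\|w_{b-1}\|\le(2H/\delta_b)\|w_b\|$.

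A best approximation of a slice from any subspace has norm at most $2H$. The coefficients of a best approximation by selected slices therefore satisfy
$$|c_i|\le2H\Lambda_i/\delta_i=\Lambda_{i-1}.\tag{10}$$
By (9) and $Y\ge2$, we have $\Lambda_i\le\eta_{i+1}^{-2G-2}$ for $0\le i<k'$. Since $\eta_i=\eta_{i+1}^Y$, it follows that
$$\eta_i\Lambda_i\le\eta_b^{G+3}\quad(1\le i<b\le k'),\qquad \eta_i\Lambda_i\le\theta\quad(1\le i\le k').\tag{11}$$
We also have $k\Lambda_0\le1/\omega$ and $\omega\le\eta_b^{G+3}$ for every $b$.

**Step 4: the scheme.** For each $b$, append a block of $\ell_b=\min(\ell,\tau_b)$ features with times $\tau_b-\ell_b+1,\dots,\tau_b$. Let $Z_b$ be the largest multiple of $\omega$ that is at most $2\eta_b\delta_b$. Give the $i$-th feature of the block the tolerance $Z_b-2\omega(\ell_b-i)$.

Every feature after the first backs up its predecessor and satisfies (1) with equality. The first feature backs up a combination of the last features of the earlier blocks. Its coefficients are those of a best approximation of $q_{\tau_b-\ell_b}$, rounded. By (9)–(11),
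$$\sum_{i<b}|c_i|Z_i\le4Hk\eta_b^{G+3}\le\tfrac12\eta_b\delta_b,\qquad (2\ell_b+2)\omega\le4H\eta_b^{G+3}\le\tfrac12\eta_b\delta_b.$$
The left-hand side of (1) is therefore at most
$$\tfrac32\eta_b\delta_b+3\omega\le2\eta_b\delta_b-\omega-2\omega(\ell_b-1)\le Z_b-2\omega(\ell_b-1),$$
as required.

For $t>k\ell$, let $I_t$ consist of the last features of the blocks. Their depths are at most $k\ell$. Use the coefficients of a best approximation of $q_t$. Since $Z_i+2\omega\le3\eta_i\delta_i$, the stopping rule, (10) and (11) bound the left-hand side of (2) by $\xi/2+6Hk\theta=\xi$. The scheme is valid.

**Step 5: enumeration.** The scheme is specified by:

- the number $k'$ and the block lengths;
- the numbers $Z_b\in\omega\mathbb Z\cap[0,1]$;
- at most $k^2$ grid coefficients, in rows of $\ell_1$ norm at most $1/\omega$.

List all such specifications whose tolerances are at least $\omega$. There are $\omega^{-O(k^2)}$ of them. Each has at most $2k\ell<2H$ features and gain at most $(3A)^{2k\ell}\omega^{-2k}$. Since $\log(1/\omega)\le H^{k/(k+1)}\log(1/\theta)$, Proposition 1 completes the proof. ∎

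## Appendix E: Proof of Theorem 4

Auxiliary symbols are local to this appendix, and $H$ is large in terms of $k$. We first use rewards in $[-1,1]$. The map $R\mapsto(R+1)/2$ then sends $q_t$ to $(q_t+t)/2$ and halves every suboptimality gap.

Set
$$m=k-3,\quad g=\big\lfloor(H/(8m))^{1/(m+1)}\big\rfloor,\quad L=g^m,\quad p=1/H,$$
and, for $1\le j\le m$,
$$\lambda_j=g^{-j},\qquad \rho_j=e^{\lambda_j},\qquad c_j=\rho_j^{-L}/10.$$
Then $8mLg\le H$ and $c_1\le\dots\le c_m=1/(10e)$. For large $H$, also $g\ge3\log(2H)$.

**Step 1: a cascade of amplitudes.** Given a time $t_0$, let $y_j(t)=0$ for $t<t_0$. For $t\ge t_0$, let
$$y_j(t)=\rho_j\big[(1-2p)\bar y_j(t-1)+p\,\bar y_{j-1}(t-1)\big]+2^{-L}c_1\mathbf 1\{j=1,\,t=t_0\}.\tag{12}$$
Here $\bar y_0=0$ and $\bar y_j(t)=y_j(t)\mathbf 1\{t<\sigma_j\}$, where $\sigma_j$ is the first time that $y_j\ge c_j$.

Since $\bar y_j<c_j$, equation (12) gives $0\le y_j(t)\rho_j^L\le1$ for all $t$. Evaluating (12) at $\sigma_j>t_0$ gives
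$$\bar y_j(\sigma_j-1)\ge c_j(\rho_j^{-1}-p)\ge c_j/2.\tag{13}$$

Before time $\sigma_j$, the amplitude $y_j$ grows at each step by a factor of at least $\rho_j(1-2p)\ge e^{\lambda_j/2}$, because $4/H\le1/(2L)\le\lambda_j/2$. Hence $\sigma_1-t_0\le\lceil2Lg\log2\rceil\le3Lg$.

For $j\ge2$, (12) and (13) give $y_j(\sigma_{j-1})\ge pc_{j-1}/2$. Therefore
$$\sigma_j-\sigma_{j-1}\le1+\frac{2\,(L\lambda_{j-1}+\log (2H))}{\lambda_j}\le1+2Lg+2L\log(2H)\le3Lg.$$
Thus every $\sigma_j$ is at most $t_0+3H/8$.

The recursion commutes with shifts of $t_0$, so we can choose $t_0$ to make $\sigma_m=H+1$. Then $2\le t_0\le H$, all $\sigma_j\le2H$, and (13) gives $y_m(H)\ge1/55$.

**Step 2: target values.** The actions are $0,1,2$. States are triples $(j,i,x)$ with
$$j\in\{0,\dots,m,\mathrm{clock}\},\qquad i\in\{0,\dots,H\},\qquad x\in\{0,1,*\}^L.$$
Thus $N\le2H$. The initial state is $(m,0,*^L)$. Call a state *ordinary* if $j\ne\mathrm{clock}$.

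For a secret $u\in\{0,1\}^L$, put $\chi(x)=\prod_d\mathbf 1\{x_d\in\{*,u_d\}\}$. For $1\le t\le H$ and $1\le j\le m$, define
$$W_t((j,i,x),a)=y_j(t)\rho_j^i\chi(x)\mathbf 1\{i<L,\ a=u_{i+1}\}+\big(2(t-\sigma_j)+1\big)\mathbf 1\{a=2\}.$$
Set $W_t=0$ when $j=0$. Let $\bar W_t=\max_aW_t(\cdot,a)$ and $\bar W_0=0$. For $j\ge1$ and $i<L$, Step 1 implies
$$\bar W_t(j,i,x)=\bar y_j(t)\rho_j^i\chi(x)+\big(2(t-\sigma_j)+1\big)_+.\tag{14}$$

Next define a kernel $P_0$ of total mass $1-p$ on the ordinary states. Suppose $j\ge1$, $i<L$ and $a\in\{0,1\}$, and let $x'$ be $x$ with entry $i+1$ replaced by $a$. If $i\le L-2$, send

- mass $1-2p$ to $(j,i+1,x')$;
- mass $p(\rho_j/\rho_{j-1})^{i+1}\le p$ to $(j-1,i+1,x')$, provided that $j\ge2$.

All remaining mass, for these and all other ordinary pairs, goes to $(0,0,*^L)$.

Put $f_t=W_t-P_0\bar W_{t-1}$. These are the time-dependent rewards that would produce the values $W_t$. Since $|W_t|\le4H$, we have $|f_t|\le8H$.

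**Step 3: realization by a stationary MDP.** Let $z_\tau=(\mathrm{clock},\tau,*^L)$. At any state $(\mathrm{clock},\tau,x)$, action $0$ pays $(1-\tau)/H$ and leads to $z_0$. The other actions pay $0$ and lead to $z_H$. Induction on $t\le H$ gives
$$q_t((\mathrm{clock},\tau,x),a)=\mathbf 1\{a=0\}\frac{t-\tau}{H}\quad(t\ge1),\qquad v_t(z_\tau)=\frac{(t-\tau)_+}{H}\quad(t\ge0).$$

Let $\alpha=1/(128H^4)$. Fix an ordinary pair, and write $F(t)=f_{t+1}-f_1$ for $0\le t<H$, with $F(-1)=0$. The pair pays $\alpha f_1$ and moves according to $P_0$. With the remaining probability $p$ it moves to $z_\tau$, where $\tau$ has law
$$\nu(\tau)=\frac1{2H}+\alpha H^2\big(F(\tau+1)-2F(\tau)+F(\tau-1)\big),\qquad0\le\tau\le H-2,$$
and the rest of the mass is placed on $\tau=H$. The second differences have magnitude at most $32H$, so the displayed probabilities lie in $[1/(4H),3/(4H)]$. Hence $\nu$ is a distribution.

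Summing the second differences shows that, for $0\le t<H$,
$$p\sum_\tau\nu(\tau)v_t(z_\tau)=b(t)+\alpha F(t),\qquad b(t):=\frac{t(t+1)}{4H^3}.$$
Define $B(0)=0$ and $B(t)=(1-p)B(t-1)+b(t-1)$. Induction in the Bellman equation now gives, at all ordinary pairs,
$$q_t=B(t)+\alpha W_t.\tag{15}$$
Call this MDP $\mathcal M_u$.

**Step 4: ranks.** After rescaling the rewards, every entry of the tensor is a combination of the time profiles $y_1(t),\dots,y_m(t),1,t,B(t)$. The temporal rank is therefore at most $m+3=k$.

Since $\chi$ is a product over modes, the first part of $W_t$ is a sum of $2m$ rank-one terms, indexed by $j$ and $a\in\{0,1\}$. The second part of $W_t$ needs two terms, the clock values need two, $B$ needs one, and the rescaling adds one. The PARAFAC rank is at most $2m+6=2k$.

**Step 5: indistinguishability.** Let $\mathcal M_0$ be the same construction with $\chi\equiv0$. Since $t_0\ge2$, all these MDPs have the same reward function. By (14) and (15),
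$$J^\star_0=B(H),\qquad J^\star_u\ge B(H)+\alpha/55.$$

At a reachable ordinary state with $j\ge1$, exactly the first $i$ entries of $x$ are binary. Hence $\chi(x)\mathbf 1\{a=u_{i+1}\}=\chi(x')$ for $a\in\{0,1\}$. For $i\le L-2$, equations (12) and (14) show that $f_t$ differs between $\mathcal M_u$ and $\mathcal M_0$ by exactly
$$\chi(x')\,\rho_1^i\,2^{-L}c_1\,\mathbf 1\{j=1,\,t=t_0\}\le2^{-L}.$$
The corresponding transition laws differ in total variation by at most $4p\alpha H^22^{-L}\le2^{-L}/H$.

Say that an episode *completes* $x'$ if it plays $a\in\{0,1\}$ at an ordinary state with $j\ge1$ and $i=L-1$. Such a transition differs between the two MDPs only if $x'=u$. All other reachable transitions agree. An episode can therefore be coupled in $\mathcal M_u$ and $\mathcal M_0$ with failure probability at most
$$2^{-L}+\mathbb P_{\mathcal M_0}(\text{the episode completes }u).\tag{16}$$
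Each episode completes at most one string.

For a policy $\pi$, let $w_\pi(u)$ be the probability that it completes $u$ in $\mathcal M_0$. Then $\sum_uw_\pi(u)\le1$, and (16) gives
$$J_u(\pi)\le B(H)+2H\big(2^{-L}+w_\pi(u)\big).$$
For large $H$, being $2H^{-5}$-optimal in $\mathcal M_u$ thus forces $w_\pi(u)\ge H^{-6}$. Any one policy achieves this for at most $H^6$ secrets.

Finally, couple all $n$ episodes of a learner using (16), and average over a uniform secret. The coupling fails with probability at most $2n2^{-L}$. In $\mathcal M_0$, the returned policy is independent of the secret. The average success probability is therefore at most $(2n+H^6)2^{-L}$.

For large $H$, success with probability $1/2$ requires $n\ge2^{L-3}$. Since $L\ge H^{m/(m+1)}/(16m)$ for large $H$, and $m+1=k-2$, the theorem follows. ∎

## Appendix F: Proof of Proposition 2

Let $\mathcal A$ be the action set. Take a secret $u\in\mathcal A^k$ and states $(i,x)\in\{0,\dots,k\}\times(\mathcal A\cup\{*\})^k$, starting from $(0,*^k)$. Define $\chi$ and $x'$ as in Appendix E.

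For $i<k$, action $a$ leads to $(i+1,x')$ if $x_{i+1}\in\{*,a\}$, and to $(k,x)$ otherwise. States with $i=k$ are absorbing. The reward is $\chi(x)\mathbf 1\{i=k-1,\ a=u_k\}$. Induction gives
$$q_t((i,x),a)=\chi(x)\,\mathbf 1\{i<k,\ a=u_{i+1}\}\,\mathbf 1\{t\ge k-i\}.$$

Splitting this expression by the value of $i$ shows that the tensor has rank at most $k$. Splitting a fixed slice by the value of $a$ shows that it has rank at most $A$. Since $q_t=q_k$ for $t\ge k$, the tensor is $1$-regular with $t_j=j$.

Each episode tests one string and reveals nothing else about $u$. A policy, even a randomized one, is $1/2$-optimal for at most two secrets. For a uniform secret, the success probability after $n$ episodes is therefore at most $(n+2)/A^k$. ∎
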